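# Prescribing the limit of the Kaczmarz algorithm in reproducing kernel spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which limits the Kaczmarz algorithm in a reproducing kernel Hilbert space can be given by the choice of sample points alone. Suppose that the space consists of holomorphic functions on a domain and that the normalized kernels tend weakly to zero along a path, as in the Bergman and Fock spaces. Then an operator of norm less than 1 is the limiting error operator of some sequence of points if and only if it annihilates a kernel function. For a class of real kernels that are stationary along lines and decay exponentially, the finite error operators are strongly dense in the set of all contractions. This class contains the Brownian bridge kernel, for which three problems of Mycielski and Świerczkowski receive negative answers.

## 1. Introduction and results

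This paper concerns the approximation algorithm $\mathcal A$ of Faber and Mycielski [6], which Mycielski and Świerczkowski [11] identified as the Kaczmarz algorithm for a reproducing kernel. They showed that well chosen sample points make $\mathcal A$ converge to the unknown function. We ask what else $\mathcal A$ can be made to converge to when all the values it receives are true.

Throughout, $X$ is a connected open subset of $\mathbb R^d$ or $\mathbb C^d$, and $H$ is an infinite-dimensional Hilbert space of functions $X\to\mathbb K$, where $\mathbb K=\mathbb R$ or $\mathbb C$. We assume that $H$ has a continuous reproducing kernel $k$ with $k(x,x)>0$. In particular $H$ is separable. Put
$$v_x=k_x/\|k_x\|,\qquad H_x=v_x^\perp=\{f\in H:f(x)=0\},$$
and let $Q_x$ be the orthogonal projection onto $H_x$. Given $f\in H$ and points $x_0,x_1,\dots$, the algorithm forms
$$f_0=0,\qquad f_{n+1}=f_n+a_n\frac{k_{x_n}}{k(x_n,x_n)},\qquad a_n=f(x_n)-f_n(x_n).\tag{$\mathcal A$}$$
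Thus
$$f-f_{n+1}=Q_{x_n}\cdots Q_{x_0}f,\qquad \|f-f_n\|^2=\|f\|^2-\sum_{i<n}\frac{|a_i|^2}{k(x_i,x_i)}.\tag{1}$$

By a *product* we mean an operator $Q_{x_n}\cdots Q_{x_0}$. It *begins* with $Q_{x_0}$ and *ends* with $Q_{x_n}$, and its *initial parts* are the operators $Q_{x_j}\cdots Q_{x_0}$, $j\le n$. If $f_n\to f-Tf$ for all $f$, then $T$ is a contraction and $Tk_{x_0}=0$. Our question is whether the kernel imposes any further restriction on $T$.

Earlier work deals mostly with the case $T=0$; see Kwapień and Mycielski [10] and Haller and Szwarc [7]. Inverse problems have been studied when the subspaces may be chosen freely. Szwarc [16] realizes prescribed tight frames by the Kaczmarz algorithm, Oikhberg [12] studies which operators are finite products of projections, and [9] constructs three projections with norm divergent products. Here the only subspaces available are the hyperplanes $H_x$ of a given kernel. The nearest antecedent known to us is in physics, where Raimond et al. [13] propose to synthesize states approximately by excluding a moving coherent state. In Section 3 we use two known ideas: slowly varying projections produce parallel transport [3, 4], and holonomy, which is generated by curvature [1], can serve to control a quantum system [17].

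We first state the results for the examples of [11], keeping their labels.

**EXAMPLE (A).** Let $X=(0,1)$, and let $H$ consist of the real absolutely continuous functions vanishing at both ends with $\|f\|^2=\int_0^1|f'|^2<\infty$. The kernel is $\min(x,y)-xy$, so each step of $\mathcal A$ adds a hat function.

(A1) *The products are strongly dense in the set of all contractions of $H$.*

Now let $f\in H$ and $0<\rho<\|f\|$.

(A2) *Every countable dense set $Z\subset(0,1)$ can be listed, each point infinitely often, so that the limits of the uniformly convergent subsequences of $(f_n)$ are exactly the functions $g\in H$ with $\|g-f\|\le\rho$.*

(A3) *There is a sequence of points for which $f_n\to f$ uniformly, although*
$$\sum_{i=0}^\infty\frac{|a_i|^2}{x_i(1-x_i)}\le\int_0^1|f'|^2-\rho^2 .$$

Hence Problems 1, 2 and 3 of [11] have negative answers for every nonzero $f\in H$. For comparison with (A2), products drawn from finitely many projections always converge weakly [2]. So do products drawn from countably many, each used infinitely often, if all but finitely many recur with bounded gaps [5].

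**EXAMPLES (B) and (C).** With real scalars, (A1) also holds for the kernel $\min(x,y)$ on $(0,\infty)$, and for the Gaussian and Matérn kernels on $\mathbb R^d$, $d\ge1$.

**EXAMPLES (D) and (E).** Let $H$ be the Bergman space of the disk or the Fock space, and let $\|T\|<1$.

*There is a sequence of points such that $f_n\to f-Tf$ in $H$ for every $f\in H$ if and only if $Tk_x=0$ for some $x\in X$.*

The same holds for the real Gaussian kernel on $\mathbb R^d$, $d\ge3$. In (D) and (E), for instance, one fixed sequence yields
$$f_n(z)\to f(z)-f(z/2)+f(0)\qquad\text{for all }f\in H.$$
The wrong limit is not caused by a lack of information. A function vanishing at all the points $x_n$ is fixed by $T$ and hence is zero, so the data determine $f$.

**UNSOLVED PROBLEMS.** 1. Does the assertion of (D) and (E) hold for the Gaussian kernel on the line?

2. Which operators $T$ of norm exactly 1 occur in (D) and (E)?

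The examples rest on two general theorems. For the first we make one of the following assumptions.

(a) $X\subset\mathbb C^d$, $\mathbb K=\mathbb C$, and the elements of $H$ are holomorphic.

(b) $\mathbb K=\mathbb R$, the map $x\mapsto v_x$ is real-analytic, and its derivative has rank at least 3 at some point.

**THEOREM 1.** *Under* (a) *or* (b) *the following are equivalent.*

(i) *For each $\varepsilon>0$ there are $y_0,y_1,\ldots\in X$ such that $v_{y_n}\to0$ weakly and $\|Q_{y_{n+1}}-Q_{y_n}\|\le\varepsilon$ for all $n$.*

(ii) *For each $x_0\in X$ and each operator $T$ with $\|T\|<1$ and $Tk_{x_0}=0$, there are $x_1,x_2,\ldots\in X$ such that $Q_{x_n}\cdots Q_{x_0}\to T$ strongly.*

Condition (i) holds whenever $v_x\to0$ weakly along a path $[0,\infty)\to X$.

**COROLLARY.** *Assume* (i) *and one of* (a), (b). *Then the products are strongly dense in the contractions. Moreover, given $f,g\in H$, some sequence of points yields $f_n\to g$ in $H$ if and only if either $\|f-g\|<\|f\|$, or $g=0$ and $f$ has a zero.*

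The second theorem allows kernels that are not smooth, and it allows $d=1$. Call $\gamma:\mathbb R\to X$ a *stationary line* if $\langle v_{\gamma(s)},v_{\gamma(t)}\rangle=r(s-t)$, where $r$ is absolutely continuous, $r(\pm\infty)=0$, and $\int e^{c|t|}|r'(t)|\,dt<\infty$ for some $c>0$.

**THEOREM 2.** *If $\mathbb K=\mathbb R$ and every point of $X$ lies on a stationary line, then the products are strongly dense in the set of all contractions of $H$.*

A line carries no holonomy, so this needs a different mechanism. We show that fine sweeps along the line separate the frequencies of the error in space, after which they can be acted on separately.

*Remark 1.* In Theorem 1 one cannot weaken $\|T\|<1$ to $\|Tf\|<\|f\|$ for $f\ne0$. In the Fock space, where $\|z^j\|^2=\pi j!$, let $Tz^j=(1-j!^{-2})^{1/2}z^j$. If $x$ were the first nonzero point of a sequence realizing $T$, then (1) would give $|x|^{2j}\le\pi k(x,x)/j!$ for all $j\geq1$, which is false.

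*Remark 2.* In Theorem 2 density cannot be improved to (ii). Suppose that in (A) a sequence realizes some $T$ with $\|T\|<1$. It is a set of uniqueness, hence dense in $(0,1)$. Since $\langle Tf,v_{x_n}\rangle\to0$, it follows that $T=0$.

*Remark 3.* Condition (i) alone implies neither conclusion. Let $(e_j)_{j\in\mathbb Z}$ be orthonormal, and put $v_{j+t}=\cos(\pi t/2)e_j+\sin(\pi t/2)e_{j+1}$ for $0\le t\le1$. Then (i) holds, but every product has a nonnegative matrix in the basis $((-1)^je_j)$.

## 2. Derivation of the Corollary and the examples

*Proof of the Corollary.* Let $T$ be a contraction and let $v_{y_n}\to0$ weakly. The operators $(1-1/n)TQ_{y_n}$ are strong limits of products by (ii), and they tend strongly to $T$.

If $\|f-g\|<\|f\|$, choose $x_0$ with $\|Q_{x_0}f\|>\|f-g\|$. Apply (ii) to the operator that sends $Q_{x_0}f$ to $f-g$ and vanishes on $(Q_{x_0}f)^\perp$. If $f$ has a zero, a constant sequence gives $g=0$. Conversely, (1) gives $\|f-g\|\le\|f\|$, and equality forces all $a_n$ to vanish. ∎

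*Proof of (D) and (E).* Polynomials $P$ are dense, and $|P(x)|^2/k(x,x)\to0$ as $x$ tends along the positive axis to $1$ in (D), or to $\infty$ in (E). So (i) holds. The Gaussian kernel satisfies (i) because it vanishes at infinity, and the derivative in (b) has rank $d$. ∎

*Proof of (A1), (B) and (C).* In (A) take $\gamma(t)=e^{2t}/(1+e^{2t})$, and in (B) take $\gamma(t)=e^{2t}$. Both give $r(t)=e^{-|t|}$. For the Gaussian and Matérn kernels every straight line is stationary. ∎

*Proof of (A2).* Since $Q_x$ is norm continuous in $x$, the products using only points of $Z$ are also strongly dense. They can therefore carry any vector $e$ arbitrarily close to any vector of norm at most $\|e\|$.

Let $(z_j)$ list each point of $Z$ infinitely often, and let $(u_j)$ be dense in the unit sphere. At stage $j$ the current error $e$ satisfies $\|e\|>\rho$. Choose $\rho<\rho''<\rho'<\min(\|e\|,\rho+1/j)$. Bring the error so close to a vector of norm $\rho'$ in $H_{z_j}$ that its norm still exceeds $\rho''$ after $Q_{z_j}$ is applied. Apply $Q_{z_j}$, and then bring the error to a distance less than $\rho''-\rho$ from $\rho''u_j$.

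The norms of the errors decrease to $\rho$, and every vector of norm $\rho$ is a cluster point. The set of weak cluster points is weakly closed, so it is the ball of radius $\rho$. By the Arzelà–Ascoli theorem, weak and uniform convergence coincide for bounded sequences in $H$. ∎

Assertion (A3) is proved in Section 6.

## 3. Two lemmas on rotations

Write $(a\otimes b)f=\langle f,b\rangle a$ and $a\wedge b=a\otimes b-b\otimes a$. A *rotation* of a Hilbert space is an operator $e^A$ with $A$ skew-adjoint and of finite rank. In an infinite-dimensional space every linear isometry between finite-dimensional subspaces extends to a rotation; in the real case one extra dimension corrects the determinant. We can always take $\|A\|\le\pi$, and then the spectral theorem gives
$$\|e^{sA}f-f\|\le\|e^Af-f\|\qquad(0\le s\le1).\tag{2}$$

For a finite-dimensional subspace $M$, let $\mathfrak a(M)$ be the set of skew-adjoint operators with range in $M$. It is the real span of the $a\wedge b$ with $a,b\in M$. Call $M$ *large* if $\dim M\ge1$ in the complex case, and $\dim M\ge3$ in the real case.

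For large $M$, the real associative algebra generated by $\mathfrak a(M)$ consists of all operators on $M$. In the complex case this holds because $\mathfrak a(M)$ contains $i$ times the projection onto $M$. In the real case it follows from $(e_1\wedge e_2)(e_2\wedge e_3)=e_1\otimes e_3$ for orthonormal $e_1,e_2,e_3$.

**LEMMA 1.** *Let $(M_i)$ be a family of large subspaces with dense span. Suppose that any two members are joined by a finite chain of members in which neighbours are not orthogonal. If a norm closed real Lie algebra $\mathfrak g$ of skew-adjoint operators contains every $\mathfrak a(M_i)$, then it contains all skew-adjoint operators of finite rank.*

*Proof.* Call $M$ *good* if it is large and $\mathfrak a(M)\subset\mathfrak g$. We claim that if $M$ is good, $m\in M$ and $A\in\mathfrak g$, then $M+\mathbb KAm$ is good.

Let $P$ be the projection onto $M$. Put $C=(I-P)AP$, and $\Phi(Z)=CZ-(CZ)^*$ for $Z=PZP$. For $Y\in\mathfrak a(M)$ we have
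$$\Phi(Y)=[A,Y]-[PAP,Y],\qquad \Phi(ZY)=[\Phi(Z),Y].$$
Hence $\Phi(Z)\in\mathfrak g$ for all $Z$. Taking $Z=m\otimes m'$ and writing $p=Cm$, we get $p\wedge m'\in\mathfrak g$ for all $m'\in M$. This proves the claim in the real case. In the complex case we also need $ip\otimes p\in\mathfrak g$, which follows from
$$[p\wedge m',\,p\wedge im']=-2i\,(p\otimes p-\|p\|^2m'\otimes m')\qquad(\|m'\|=1).$$

Now let $M$ and $N$ be good, and let $m\in M$ not be orthogonal to $N$. Each vector of $N$ is $Zm$ for some $Z$ in the algebra generated by $\mathfrak a(N)$. Finitely many applications of the claim therefore give a good subspace containing $M+N$. So every finite sum of the $M_i$ lies in a good subspace, and we conclude by taking norm limits. ∎

**LEMMA 2.** *Assume* (a) *or* (b). *Let $y\in X$, $\eta>0$, and let $A$ be skew-adjoint, of finite rank, with range in $H_y$. There is a product $C$, beginning and ending with $Q_y$, such that $\|C-e^AQ_y\|<\eta$ and every initial part of $C$ lies within $\eta$ of the set $\{e^{sA}Q_y:0\le s\le1\}$.*

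*Proof.* For a direction $\alpha$ put $u_\alpha=Q_x\partial_\alpha v_x$, and let $M_x$ be the set of all these vectors. Then
$$\partial_\alpha Q_x=-u_\alpha\otimes v_x-v_x\otimes u_\alpha.\tag{3}$$
In case (a), $u_\alpha=Q_x\partial_\alpha k_x/\|k_x\|$ is conjugate linear in $\alpha$, so $M_x$ is a complex subspace. It is nonzero somewhere, because $Q_x$ is not constant. In case (b), $u_\alpha=\partial_\alpha v_x$. In both cases analyticity shows that $M_x$ is large on a dense open set.

We may assume that $y$ lies in this set. Otherwise we find a product $C'$ for a nearby point $y'$ of the set, the operator $Q_{y'}AQ_{y'}$ and the tolerance $\eta/2$, and take $C=Q_yC'Q_y$.

*Transport.* For a polygonal path $\gamma$ write $Q(t)=Q_{\gamma(t)}$, and solve
$$V'=Q'V,\qquad V(0)=Q(0).$$
Then $V(t)$ maps $H_{\gamma(0)}$ unitarily onto $H_{\gamma(t)}$, and the reversed path gives the inverse map. Indeed, $V=UQ(0)$, where $U$ is the unitary solution of $U'=[Q',Q]U$, $U(0)=I$, which satisfies $UQ(0)=QU$; see [8, Ch. II, §4.2].

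Call $\int\|Q'\|\,dt$ the *length* of the path. It bounds $\|V(t)-V(0)\|$. On each segment,
$$Q(t+h)V(t)=V(t+h)+O(h^2).$$
All factors are contractions, so these errors at most add up. Hence the initial parts of the product taken along a fine partition approximate the corresponding $V(t)$ uniformly in norm.

Consider a suitably oriented parallelogram at $x$ with sides $\sqrt t\,\alpha$ and $\sqrt t\,\beta$. Two Picard iterations and (3) show that transport around it acts on $H_x$ as
$$I+t[\partial_\alpha Q_x,\partial_\beta Q_x]+o(t)=I+t\,u_\alpha\wedge u_\beta+o(t).\tag{4}$$

*A Lie algebra.* A *word* is a finite sequence of loops at $y$, each of length less than $\eta/2$. Its *value* is the composite transport, a unitary operator on $H_y$. Its *size* is the largest distance from $I$ of the values of its initial segments. Let $\mathfrak g$ consist of the bounded skew-adjoint $Y$ on $H_y$ for which there are words $\omega_t$ of value $I+tY+o(t)$ and size $o(1)$ as $t\downarrow0$.

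Concatenation, reversal and rescaling of $t$ show that $\mathfrak g$ is a real vector space. The group commutator of $\omega_{\sqrt t}$ and $\omega'_{\sqrt t}$ has value $I+t[Y,Y']+o(t)$ and size $o(1)$, so $\mathfrak g$ is a Lie algebra. A diagonal choice of words shows that it is norm closed.

Take a small ball about $y$, and let $V_x:H_y\to H_x$ be transport along the radius to $x$. We may assume that the radii have length less than $\eta/5$, and that each $N_x=V_x^{-1}M_x$ is large and not orthogonal to $M_y$. Go out along a radius, round a small parallelogram, and back. By (4), these loops show that $\mathfrak a(N_x)\subset\mathfrak g$.

Suppose that $f\in H_y$ is orthogonal to all $N_x$. Along any radius, (3) gives $(Vf)'=Q'Vf=0$. Hence $f=V_xf\in H_x$ throughout the ball, and $f=0$ by analyticity. Lemma 1 now yields $A\in\mathfrak g$.

Choose words $\omega_t$ for $A$, and repeat $\omega_{1/n}$ $n$ times. For large $n$ the resulting word has value within $\eta/4$ of $e^A$, and the values of its initial segments are within $\eta/4$ of $\{e^{sA}:0\le s\le1\}$. During any one loop the transport changes by less than $\eta/2$. A sufficiently fine partition of the whole path gives $C$. ∎

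## 4. Proof of Theorem 1

We use the identity
$$\|Q_x-Q_y\|=\|Q_xv_y\|=(1-|\langle v_x,v_y\rangle|^2)^{1/2}$$
and the following observation.

$(*)$ If a product $E$ begins with $Q_x$, ends with $Q_y$ and is injective on $H_x$, then it maps $H_x$ isomorphically onto $H_y$.

Indeed, $E-I$ has finite rank and $\dim\ker E=1$, so the range of $E$ has codimension 1.

**(ii) implies (i).** Fix $x_0$ and $0<\rho<1$. Let $T=\rho UQ_{x_0}$, where $U$ maps $H_{x_0}$ unitarily onto $H$. Suppose that $E_n=Q_{x_n}\cdots Q_{x_0}\to T$. For $f\in H_{x_0}$,
$$\|Q_{x_{n+1}}E_nf\|\ge\|Tf\|=\rho\|f\|\ge\rho\|E_nf\|.$$
By $(*)$ the vectors $E_nf$ fill $H_{x_n}$, so $\|Q_{x_n}v_{x_{n+1}}\|^2\le1-\rho^2$. Also $\langle Tf,v_{x_n}\rangle=\langle Tf-E_nf,v_{x_n}\rangle\to0$. Since $T$ is onto, $v_{x_n}\to0$ weakly. Taking $\rho$ close to 1 gives (i).

**(i) implies (ii).** We alternate rotations, which cost almost no norm, with jumps, which remove norm in a direction of our choice.

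*Step 1: the jumps.* Put $\varepsilon=\frac15(1-\|T\|^2)^{1/2}$. Since $X$ is connected, we can start the sequence in (i) at $x_0$. Thin it by always passing to the first later point whose projection is at distance at least $\varepsilon$ from the current one. Such a point exists because these distances tend to 1. We obtain $y_0=x_0,y_1,\dots$ with $v_{y_n}\to0$ weakly and
$$\varepsilon\le\sigma_n:=\|Q_{y_n}v_{y_{n+1}}\|\le2\varepsilon .$$
The unit vectors $w_n=\sigma_n^{-1}Q_{y_n}v_{y_{n+1}}\in H_{y_n}$ also tend weakly to 0, and
$$\|Q_{y_{n+1}}g\|^2=\|g\|^2-\sigma_n^2|\langle g,w_n\rangle|^2\qquad(g\in H_{y_n}).\tag{5}$$

Let $(\varphi_n)$ be dense in the unit ball of $H$, with each term repeated infinitely often. Put
$$\Delta(E)=\sum_j2^{-j}\|(E-T)\varphi_j\|.$$
A sequence of contractions converges strongly to $T$ exactly when $\Delta$ tends to 0 along it.

*Step 2: the construction.* We define products $E_n$, beginning with $Q_{x_0}$ and ending with $Q_{y_n}$, and numbers $\kappa_n>0$ such that
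$$q_n(f):=\|E_nf\|^2-\|Tf\|^2\ge\kappa_n\|Q_{x_0}f\|^2\qquad(f\in H).\tag{6}$$
Start with $E_0=Q_{x_0}$ and $\kappa_0=25\varepsilon^2$. Given $E_n$, we first find a unit vector $u_n\in H_{y_n}$ with
$$|\langle E_nf,u_n\rangle|^2\le\frac{4}{25\varepsilon^2}\,q_n(f)\quad(f\in H),\qquad |\langle E_n\varphi_n,u_n\rangle|^2=q_n(\varphi_n).\tag{7}$$

By (6) and $(*)$, $T=SE_n$ for a contraction $S:H_{y_n}\to H$. Put $D=(I-S^*S)^{1/2}$, so that $q_n(f)=\|DE_nf\|^2$. Choose a unit vector $\zeta\in H_{y_n}$ with $\langle DE_n\varphi_n,\zeta\rangle=\|DE_n\varphi_n\|$.

The functions $z$ that vanish at all points used in $E_n$ form a subspace of finite codimension. They satisfy $E_nz=z$, and hence $\|Dz\|\ge5\varepsilon\|z\|$. We can therefore choose such a $z$ with
$$Dz\perp D\zeta,\qquad Dz\perp E_n\varphi_n,\qquad\|Dz\|^2=1-\|D\zeta\|^2 .$$
Then $u_n=D(\zeta+z)$ is a unit vector, and $\|\zeta+z\|\le1+1/(5\varepsilon)\le2/(5\varepsilon)$. Since $\langle E_nf,u_n\rangle=\langle DE_nf,\zeta+z\rangle$, we get (7).

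Among the rotations $W$ of $H_{y_n}$ with $Wu_n=w_n$, choose $W_n$ so that $\Delta(W_nE_n)$ is within $2^{-n}$ of the infimum. Write $W_n=e^{A_n}$ with $\|A_n\|\le\pi$. Let $C_n$ be given by Lemma 2 for $y_n$, $A_n$ and $\eta_n=\min(2^{-n},\kappa_n/6)$. Define
$$E_{n+1}=Q_{y_{n+1}}C_nE_n .$$
By (5),
$$\Big|q_{n+1}(f)-q_n(f)+\sigma_n^2|\langle E_nf,u_n\rangle|^2\Big|\le2\eta_n\|Q_{x_0}f\|^2 .\tag{8}$$
By (7), $\sigma_n^2|\langle E_nf,u_n\rangle|^2\le\frac{16}{25}q_n(f)$. So (6) holds at the next stage with $\kappa_{n+1}=(\frac9{25}-\frac13)\kappa_n>0$.

*Step 3: convergence of $E_n$.* The numbers $q_n(f)$ decrease, and (7) and (8) give
$$q_{n+1}(\varphi_n)\le(1-\varepsilon^2)q_n(\varphi_n)+2^{1-n}.$$
Each $\varphi_j$ recurs infinitely often, so $q_n(\varphi_j)\to0$. By density, $q_n(f)\to0$ for all $f$. Polarization and (7) now yield
$$\langle E_nf,E_ng\rangle\to\langle Tf,Tg\rangle,\qquad\langle E_nf,u_n\rangle\to0.\tag{9}$$

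Fix $m$. Define $\Phi_n,\Psi_n:\mathbb K^m\to H$ by sending the $j$th basis vector, $0\le j<m$, to the projection of $E_n\varphi_j$ onto $H_{y_n}\ominus u_n$ and to the projection of $T\varphi_j$ onto $H_{y_n}\ominus w_n$, respectively. These projections change the vectors by $o(1)$, by (9) and the weak convergence of $v_{y_n}$ and $w_n$. Hence $\Phi_n^*\Phi_n$ and $\Psi_n^*\Psi_n$ have the same limit.

Take polar decompositions $\Phi_n=J_n|\Phi_n|$ and $\Psi_n=J'_n|\Psi_n|$, where $J_n$ and $J_n'$ are isometries of $\mathbb K^m$ into the two subspaces just named. Some rotation $W$ of $H_{y_n}$ satisfies $Wu_n=w_n$ and $WJ_n=J'_n$. For this rotation,
$$\|W\Phi_n-\Psi_n\|=\big\||\Phi_n|-|\Psi_n|\big\|\to0 .$$
As $m$ is arbitrary, the infimum in the choice of $W_n$ tends to 0. Thus $W_nE_n\to T$ strongly. Since $\eta_n\to0$ and $Q_{y_{n+1}}\to I$ strongly, also $E_n\to T$.

*Step 4: the intermediate products.* Each $E_n$ is an initial part of $E_{n+1}$, so together they define one sequence $x_0,x_1,\dots$. Every product of this sequence lying strictly between $E_n$ and $E_{n+1}$ is $C'E_n$, where $C'$ is an initial part of $C_n$. By Lemma 2 and (2),
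$$\|C'E_nf-E_nf\|\le\|W_nE_nf-E_nf\|+\eta_n\|f\|\to0 .$$
Hence the whole sequence of products converges strongly to $T$. ∎

## 5. Proof of Theorem 2

Let $\mathcal S$ be the strong closure of the set of products. It is a semigroup. If $U\in\mathcal S$ is unitary, then $U^{-1}\in\mathcal S$. Indeed, the adjoint of a product is a product, and if contractions converge strongly to a unitary operator, then their adjoints converge strongly to its inverse.

Fix a stationary line $\gamma$. Write $v_t,Q_t$ for $v_{\gamma(t)},Q_{\gamma(t)}$, and let $L$ be the closed span of the $v_t$. All $Q_t$ fix $L^\perp$, and we extend unitary operators on $L$ by the identity on $L^\perp$. Put
$$F(\xi)=\int_0^\infty r(t)e^{-it\xi}\,dt,\qquad w=F+\overline F\ge0,\qquad d\mu=\frac{w\,d\xi}{2\pi}.$$
We identify $L$ with the real space of $\phi\in L^2(\mu)$ satisfying $\phi(-\xi)=\overline{\phi(\xi)}$, so that $v_t=e^{-it\xi}$. The functions $F$ and $w$ are real-analytic and have isolated zeros. Therefore
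$$b=-\overline F/F$$
extends to a real-analytic function $e^{-i\theta}$ on $\mathbb R$, with $\theta$ real, and $w=(1-b)F$. Let $B$ be multiplication by $b$, and put $\omega=\theta'$.

The function $\omega$ is even, since $b(-\xi)=\overline{b(\xi)}$. Moreover $b=\overline G/G$, where
$$G(\xi)=i\xi F(\xi)=1+\int_0^\infty r'(t)e^{-it\xi}\,dt.$$
At infinity $G\to1$ and $G'\to0$, so $b\to1$ and $\omega\to0$. Finally, $\omega$ is not constant, for otherwise $b\equiv1$ and $w\equiv0$.

For $\delta>0$ and integers $p\le q$ define the *sweep*
$$S(\delta,p,q)=Q_{q\delta}\cdots Q_{(p+1)\delta}Q_{p\delta}.$$
As in the treatment of stationary sequences in [10], its coefficients solve a convolution equation. A *test vector* is a smooth $\phi\in L$ with compact support in $\{w>0\}$. These vectors are dense in $L$. With a test vector we associate the real Schwartz functions
$$c_n(t)=\frac1{2\pi}\int b^n(1-b)\phi\,e^{it\xi}\,d\xi\qquad(n\ge0).$$

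**LEMMA 3.** *For each test vector $\phi$ there is a function $\varepsilon(\delta)$, tending to $0$ with $\delta$, such that for small $\delta$ and all $n,p,q$ the sweep $S=S(\delta,p,q)$ satisfies*
$$\Big\|SB^n\phi-B^n\phi+\delta\sum_{j=p}^qc_n(j\delta)v_{j\delta}\Big\|\le\varepsilon(\delta)+2\delta\sum_{j<p}|c_n(j\delta)|,\tag{$\alpha$}$$
$$\|SB^n\phi-B^{n+1}\phi\|\le\varepsilon(\delta)+3\delta\sum_{j\notin[p,q]}|c_n(j\delta)|.\tag{$\beta$}$$
*In particular, $S\to B$ strongly as $\delta\to0$, $p\delta\to-\infty$ and $q\delta\to\infty$. Thus $B^{\pm1}\in\mathcal S$.*

*Proof.* The Riemann sums $F_\delta(\xi)=\delta\sum_{j\ge0}r(j\delta)e^{-ij\delta\xi}$ tend to $F$ locally uniformly. So $\phi_\delta=\phi F_\delta/F\to\phi$ in $L$. Since $w\phi_\delta=F_\delta(1-b)\phi$, we have
$$\langle B^n\phi_\delta,v_t\rangle=\delta\sum_{j\ge0}r(j\delta)c_n(t-j\delta).$$
Consequently the vector
$$e_m=B^n\phi_\delta-\delta\sum_{j\le m}c_n(j\delta)v_{j\delta}$$
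is orthogonal to $v_{m\delta}$. It differs from $e_{m-1}$ by a multiple of $v_{m\delta}$, so $e_m=Q_{m\delta}e_{m-1}$. Hence $Se_{p-1}=e_q$. The left side of $(\alpha)$ therefore equals $\|(S-I)(B^n\phi-e_{p-1})\|$, and $(\alpha)$ holds as soon as $\varepsilon(\delta)\ge2\|\phi_\delta-\phi\|$.

By Poisson's formula, $\delta\sum_{j\in\mathbb Z}c_n(j\delta)v_{j\delta}$ is the periodization of $B^n\phi-B^{n+1}\phi$ with period $2\pi/\delta$. For small $\delta$ it differs from that vector, in norm, by at most
$$2\sup|\phi|\;\mu\{|\xi|\ge\pi/\delta\}^{1/2}.$$
Adding this to $\varepsilon(\delta)$ gives $(\beta)$. The last assertion is the case $n=0$. ∎

Let $\mathcal M$ be the set of unimodular functions in $L$ whose multiplication operators belong to $\mathcal S$. It is a group, and it is closed under convergence in measure.

**LEMMA 4.** *For every Borel function $m:\mathbb R\to\mathbb Z$ we have $b^{\,m\circ\omega}\in\mathcal M$.*

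*Proof.* Such an $m$ is a limit of integer-valued step functions in measure, with respect to the image of $\mu$ under $\omega$. So it suffices to treat the indicator of $(s,\infty)$. The set $\{\omega=s\}$ is discrete. Hence the sums $\phi^++\phi^-$ of test vectors supported in $\{\omega>s\}$ and in $\{\omega<s\}$, respectively, are dense in $L$.

Let $c_n$ be associated with $\phi^+$. Both $c_n(t)$ and $\langle B^n\phi^-,v_t\rangle$ are integrals of a fixed smooth compactly supported function against $e^{i(t\xi-n\theta)}$. Take $t\le ns$ in the first integral and $t\ge ns$ in the second. On the relevant support the derivative of the phase then has modulus at least a positive constant times $n+|t-ns|$, and its higher derivatives are $O(n)$. Two integrations by parts bound both integrals by $O((n+|t-ns|)^{-2})$. Thus, for fixed $\delta$ and $p_n=\lceil ns/\delta\rceil$,
$$\sum_{j<p_n}|c_n(j\delta)|\to0,\qquad\sum_{j\ge p_n}|\langle B^n\phi^-,v_{j\delta}\rangle|^2\to0.\tag{10}$$

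We also use the known inequality (see [14])
$$\|S(\delta,p,q)g-g\|^2\le\sum_{j=p}^q|\langle g,v_{j\delta}\rangle|^2.\tag{11}$$
It follows by induction from the orthogonal decomposition $g-Q_tg'=(I-Q_t)g+Q_t(g-g')$.

Given finitely many pairs $\phi^\pm$, choose first $\delta$ small, then $n$ large, and then $q$ large. By $(\beta)$, (10) and (11), the operator $B^{-n}S(\delta,p_n,q)B^n\in\mathcal S$ sends each $\phi^++\phi^-$ as close as we wish to $B\phi^++\phi^-$. ∎

**LEMMA 5.** *There is a bounded odd real function $\lambda$, nonzero and locally constant on an open set of full measure, such that $e^{i\lambda P(\omega)}\in\mathcal M$ for every real polynomial $P$.*

*Proof.* Let $Z$ consist of 0 and the critical values of $\omega$. Since $\omega$ is analytic, nonconstant and vanishes at infinity, $Z$ is countable and compact. Since $\omega$ is even, $\omega(0)\in Z$.

Let $J$ be a component of $\mathbb R\setminus Z$ meeting the range of $\omega$. Over $J$ the map $\omega$ is a proper local diffeomorphism. It therefore has finitely many analytic inverse branches $\pm\xi_1,\dots,\pm\xi_l$, with $\xi_j>0$ and $\xi_j'\ne0$. Put
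$$\beta(s)=(b(\xi_1(s)),\dots,b(\xi_l(s)))\in\mathbb T^l,$$
and let $K$ be the closed subgroup generated by $\beta(J)$.

If a character $\chi$ of $\mathbb T^l$ is nontrivial on $K$, then by analyticity $\chi(\beta(s))=1$ for only countably many $s$. There are countably many characters. Hence, for all but countably many $s\in J$, the positive powers of $\beta(s)$ are dense in $K$.

Fix $s_0\in J$. Since $\beta$ is a smooth curve in $K$, the vector with coordinates $(\theta\circ\xi_j)'(s_0)=s_0\xi_j'(s_0)\neq0$ belongs to the Lie algebra of $K$. Rescaling it gives numbers $0<|\lambda_j|\le1$ such that $(e^{i\lambda_jt})_j\in K$ for all real $t$. Define $\lambda=\pm\lambda_j$ on $\pm\xi_j(J)$. Do this for every $J$, and put $\lambda=0$ on the remaining countable set.

For $s\in J$ outside the exceptional set, let $m_\nu(s)$ be the least positive integer $m$ for which $\beta(s)^m$ is within $1/\nu$ of $(e^{i\lambda_jP(s)})_j$. Put $m_\nu=0$ at all other real numbers. Then $m_\nu$ is Borel. Preimages of countable sets under $\omega$ are countable, so $b^{\,m_\nu\circ\omega}\to e^{i\lambda P(\omega)}$ almost everywhere. Lemma 4 applies. ∎

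*Conclusion of the proof.* For $\tau\in\mathbb R^3$ put
$$\tilde v_\tau=\exp\big(i\lambda(\tau_1\omega+\tau_2\omega^2+\tau_3\omega^3)\big)\in L,\qquad \tilde Q_\tau=I-\tilde v_\tau\otimes\tilde v_\tau .$$
Since $v_0=1$, the projection $\tilde Q_\tau$ is conjugate to $Q_0$ by a multiplier from Lemma 5. So $\tilde Q_\tau\in\mathcal S$.

The map $\tau\mapsto\tilde v_\tau$ is real-analytic because $\lambda$ and $\omega$ are bounded, and its derivative has rank 3. The function $\lambda\omega$ is smooth with nonzero derivative on an open set of full measure. By the Riemann–Lebesgue lemma, $\tilde v_{(t,0,0)}\to0$ weakly as $t\to\infty$.

The closed span $N$ of the $\tilde v_\tau$ is therefore infinite-dimensional. Regarded as the space of functions $\tau\mapsto\langle\phi,\tilde v_\tau\rangle$, it satisfies (b). Let $A$ be skew-adjoint, of finite rank, with range in $N$. Lemma 2, applied to $N$, shows that
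$$\exp(\tilde Q_\tau A\tilde Q_\tau)\,\tilde Q_\tau\in\mathcal S .$$
Taking $\tau=(t,0,0)$ and letting $t\to\infty$ gives $e^A\in\mathcal S$.

Let $\mathfrak g$ be the set of bounded skew-adjoint $A$ on $H$ such that $e^{tA}\in\mathcal S$ for all real $t$. By the Lie product and commutator formulas it is a norm closed Lie algebra. Each $x\in X$ is $\gamma(0)$ for some stationary line, and then $v_x\in N$. So $v_x$ lies in a three-dimensional subspace $M$ with $\mathfrak a(M)\subset\mathfrak g$. Since $X$ is connected and $k$ is continuous, these subspaces satisfy the hypotheses of Lemma 1. Thus $\mathcal S$ contains all rotations of $H$.

Conjugating $Q_x$ by rotations and multiplying, we see that $\mathcal S$ contains all orthogonal projections with finite-dimensional kernel. Finally, let $T$ be a contraction and $M$ a finite-dimensional subspace. Choose a linear map $R:M\to(TM)^\perp$ with $\|Rf\|^2=\|f\|^2-\|Tf\|^2$. The isometry $f\mapsto Tf+Rf$ extends to a rotation. Following it by the projection with kernel $RM$ gives an element of $\mathcal S$ that agrees with $T$ on $M$. Hence $T\in\mathcal S$. ∎

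## 6. Proof of (A3)

In Example (A) we have
$$L=H,\qquad r(t)=e^{-|t|},\qquad F(\xi)=\frac1{1+i\xi},\qquad\omega(\xi)=-\frac2{1+\xi^2}.$$
Put $\|g\|_*=\sup_t|\langle g,v_t\rangle|$, so that $\sup_{x\in X}|g(x)|\le\|g\|_*\le\|g\|$.

Choose a dense sequence of test vectors $\phi_1,\phi_2,\dots$ whose supports avoid 0. On these supports $\theta''\ne0$. For each $\phi=\phi_i$, van der Corput's lemma [15, Ch. VIII, §1.2] therefore gives
$$\|B^n\phi\|_*+\sup_t|c_n(t)|=O(n^{-1/2}).$$
Also $\delta\sum_jr(t-j\delta)\le3$ for $\delta\le1$. Hence, uniformly in $p$, $q$ and $\delta\le1$,
$$\Big\|B^n\phi-\delta\sum_{j=p}^qc_n(j\delta)v_{j\delta}\Big\|_*=O(n^{-1/2}).\tag{12}$$

Put $g_0=f$ and $g_{n+1}=S_ng_n$. By Lemma 3 we can choose the sweep $S_n$ so fine and so long that
$$\|S_ng_n-Bg_n\|\le2^{-n-1}(\|f\|-\rho),$$
and that the right side of $(\alpha)$ is at most $2^{-n}$ for $\phi_1,\dots,\phi_n$. Then $B^{-n}g_n$ converges to a vector $\psi$ with $\|\psi\|\ge\rho$. Run $\mathcal A$ through the points of $S_0,S_1,\dots$ in order. The norms of the errors decrease to $\|\psi\|$, so (1) gives the inequality in (A3).

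Every error has the form $S_n'g_n$, where $S_n'$ is an initial part of $S_n$. The right side of $(\alpha)$ does not depend on $q$, so the same bound applies to $S_n'$. Together with (12) it gives
$$\limsup_{n\to\infty}\ \max_{S_n'}\|S_n'g_n\|_*\le\lim_{n\to\infty}\|g_n-B^n\phi_i\|=\|\psi-\phi_i\|$$
for every $i$. The $\phi_i$ are dense, so $f_n\to f$ uniformly. ∎

## References

[1] W. Ambrose and I. M. Singer, *A theorem on holonomy*, Trans. Amer. Math. Soc. 75 (1953), 428–443.

[2] I. Amemiya and T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged) 26 (1965), 239–244.

[3] J. Anandan and A. Pines, *Non-Abelian geometric phase from incomplete quantum measurements*, Phys. Lett. A 141 (1989), 335–339.

[4] D. Burgarth, P. Facchi, V. Giovannetti, H. Nakazato, S. Pascazio and K. Yuasa, *Non-Abelian phases from a quantum Zeno dynamics*, arXiv:1305.6433.

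[5] R. Eskandari and M. S. Moslehian, *Convergence of random products of projections under infinite-periodic selections*, arXiv:2609.13957.

[6] V. Faber and J. Mycielski, *Applications of learning theorems*, Fund. Inform. 15 (1991), 145–167.

[7] R. Haller and R. Szwarc, *Kaczmarz algorithm in Hilbert space*, Studia Math. 169 (2005), 123–132.

[8] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[9] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. 219 (2017), 271–286.

[10] S. Kwapień and J. Mycielski, *On the Kaczmarz algorithm of approximation in infinite-dimensional spaces*, Studia Math. 148 (2001), 75–86.

[11] J. Mycielski and S. Świerczkowski, *Uniform approximation with linear combinations of reproducing kernels*, Studia Math. 121 (1996), 105–114.

[12] T. Oikhberg, *Products of orthogonal projections*, Proc. Amer. Math. Soc. 127 (1999), 3659–3669.

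[13] J.-M. Raimond et al., *Quantum Zeno dynamics of a field in a cavity*, arXiv:1207.6499.

[14] P. Sen, *Achieving the Han–Kobayashi inner bound for the quantum interference channel by sequential decoding*, arXiv:1109.0802.

[15] E. M. Stein, *Harmonic Analysis*, Princeton Univ. Press, 1993.

[16] R. Szwarc, *Kaczmarz algorithm in Hilbert space and tight frames*, Appl. Comput. Harmon. Anal. 22 (2007), 382–385.

[17] P. Zanardi and M. Rasetti, *Holonomic quantum computation*, Phys. Lett. A 264 (1999), 94–99.
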